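\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\newcommand{\burg}{D_{\ell\mathrm{d}}}
\newcommand{\x}{\bm{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}
\title{Learning Trees from Quartets using a Linear Transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learning a tree from the way it splits sets of four leaves, called quartets, is a basic problem in phylogenetics. A tree with $n$ leaves can be learned online with $O(n\log n)$ mistakes in exponential time. However, finding a tree consistent with given quartets is NP-hard, and the efficient methods known to us either need about $n^2$ examples or assume that quartets are sampled uniformly. In this paper, we give a deterministic polynomial-time algorithm that makes at most $n\cdot2^{O(\sqrt{\log n\log\log n})}=n^{1+o(1)}$ mistakes for every tree and every sequence of quartets. The exponent is optimal, and it follows that $n^{1+o(1)}$ samples suffice to predict quartets efficiently under any distribution. The algorithm uses the LogDet divergence to learn a linear transformation in kernel space, with an input kernel built from walks through past mistakes. We also treat noisy labels, and show that $O(n\log^2n)$ mistakes suffice for rooted triplets.
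\end{abstract}

\section{Introduction}

Many methods for building evolutionary trees and hierarchical clusterings start from local information. For an unrooted tree, the smallest informative unit is the \emph{quartet}: given four leaves, the tree selects one of the three ways of splitting them into two pairs. It is natural to ask how many quartets an algorithm must see before it can predict the others.

If running time is ignored, the answer is close to linear in the number $n$ of leaves. There are $(2n-5)!!$ binary trees, so a plurality vote among the consistent ones makes $O(n\log n)$ mistakes. However, it is NP-hard even to find one consistent tree~\cite{steel}.

Efficient methods have had one of two drawbacks. The first is a quadratic number of examples. The split $ab|cd$ imposes the equation $d_T(a,c)+d_T(b,d)=d_T(a,d)+d_T(b,c)$ on the tree distances, and the equations of the two other splits fail. Predicting a split whenever its equation lies in the span of earlier ones therefore makes at most $\binom n2$ mistakes. This is the best polynomial-time bound we know for arbitrary quartets. The second drawback is a distributional assumption: linearly many quartets are known to suffice when they are sampled uniformly~\cite{aclm}. To our knowledge, it has been open whether an efficient learner can use almost linearly many examples without such an assumption.

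In this paper, we show that it can, even when an adversary chooses the quartets adaptively. We build on the work of Jain, Kulis, Davis and Dhillon~\cite{jkdd}, who showed that a linear transformation of an arbitrarily high-dimensional feature space can be learned under the LogDet divergence using only kernel evaluations. We replace the unknown tree by such a transformation. The cost of learning it depends on its Frobenius norm, and neither this cost nor the running time depends on the dimension. This lets us use an infinite-dimensional feature space in which every mistake creates new features.

Most of the work lies in showing that every tree is represented by a transformation of small norm. The difficult quartets are those whose split hinges on two leaves that are close in the tree. The learner is never told which two leaves these are. We show that the histograms of short walks through earlier mistakes carry enough information about such pairs.

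Finally, we consider random samples, random label noise and rooted triplets.

\section{Related Work}

Much of the work on quartets aims to output a tree. Jiang, Kearney and Li~\cite{jkl} gave an approximation scheme for complete sets of quartets, and Snir and Yuster~\cite{sy} studied random samples. The closest result to ours is that of Arvanitakis, Chatziafratis, Luo and Makarychev~\cite{aclm}, who approximately reconstruct a tree from $\Theta(n)$ uniformly sampled noisy quartets. They use fewer samples than we do and return a tree, while we allow every distribution and return only a predictor. Some such concession is necessary. By Steel's theorem~\cite{steel} and the standard reduction of~\cite{pv}, no polynomial-time distribution-free learner can output a tree unless $\mathrm{RP}=\mathrm{NP}$.

For rooted triplets, a consistent tree can be found in polynomial time~\cite{aho}. Avdiukhin et al.~\cite{avd} give tight sample and mistake bounds for rooted trees through the Natarajan and Littlestone dimensions. A bound on the Littlestone dimension does not by itself give an efficient online algorithm.

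Our kernelization follows~\cite{jkdd}. Online LogDet updates were analyzed in~\cite{itml,lego}, and for matrices with bounded diagonal in~\cite{chris,mht}; Theorem~\ref{thm:regret} is a variant of these analyses. Hazan, Kale and Shalev-Shwartz~\cite{hks} learn orderings through a logarithmic factorization of the comparison matrix, and we use a factorization of the same kind for intervals.

We also use several known combinatorial tools. These are the heavy-light decomposition~\cite{st}, the histogram intersection kernel (see~\cite{gd}), and the Graham--Kleitman theorem on increasing walks~\cite{gk}, with the proof by swapping walkers attributed to Friedgut and the usual amplification by sampling. The idea that short walks expose small non-expanding sets comes from work on small-set expansion~\cite{abs,steurer}. Our contributions are the kernel of Section~\ref{sec:kernel} and the representation of trees in Section~\ref{sec:rep}.

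\section{Quartet Learning via the LogDet Divergence}

In this section, we state the problem and our main theorem. We then describe the LogDet updates, the input kernel and the resulting algorithm.

\subsection{The Prediction Problem}

Let $T$ be an unknown unrooted binary tree on a known set of $n\ge4$ leaves, and let $L=\lceil\log_2n\rceil$. Four distinct leaves have three \emph{pairings}. The pairing $ab|cd$ is \emph{true} if an edge of $T$ separates $a,b$ from $c,d$; exactly one pairing is true.

In each round the learner receives four leaves, predicts a pairing $\hat y$, and is shown a label $\tilde y$. The round is a \emph{mistake} if $\hat y\ne\tilde y$, and it is \emph{corrupted} if $\tilde y$ is not the true pairing.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm, running in time polynomial in $n$ per round, such that for every tree and every sequence with at most $\nu$ corrupted rounds, the number of mistakes is at most
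\[
(n+\nu)\cdot2^{O(\sqrt{\log n\log\log n})}.
\]
\end{theorem}

Note that $\Omega(n\log n)$ mistakes can be forced even when $\nu=0$. If $T$ is a caterpillar with end leaves $o,o'$, then the quartet $\{o,a,b,o'\}$ compares the positions of $a$ and $b$. An adversary can insert the leaves one at a time by binary search while contradicting every prediction.

\subsection{LogDet Updates}

Let $\HH$ be a real Hilbert space. We use matrix notation for operators on $\HH$, and write $|U|_1$ for the sum of the absolute values of the entries of a matrix $U$. The learner keeps a positive definite operator $W$, initially $I$. Step $t$ involves a finite list $X_t$ of vectors of norm at most one, and has two parts.
\begin{enumerate}
\item \emph{Capping.} For each $\x$ in $X_t$ in turn, if $\x^TW\x>4$, add $\frac14\x\x^T$ to $W^{-1}$. Call the resulting operator $W_t$.
\item \emph{Update.} Given a symmetric matrix $U_t$ with $|U_t|_1\le2$, set $W^{-1}=W_t^{-1}-\eta X_tU_tX_t^T$.
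\end{enumerate}

\begin{theorem}\label{thm:regret}
Let $0<\eta\le1/16$. Then $W$ remains positive definite. Moreover, let $G$ be a bounded linear map from $\HH$ to a Euclidean space with $\|G\x\|\le1$ for all $\x$ in $X_1,\dots,X_m$, and let $Z=I+G^TG$. Then
\begin{equation}\label{eq:regret}
\sum_{t=1}^m\tr\big(U_tX_t^T(Z-W_t)X_t\big)\le\frac{\|G\|_F^2}{\eta}+64\eta m.
\end{equation}
\end{theorem}

\begin{proof}
All the operators equal the identity on the orthogonal complement of a finite-dimensional subspace containing the listed vectors. We restrict to this subspace and use the LogDet divergence
\[
\burg(Z,W)=\tr(ZW^{-1}-I)-\log\det(ZW^{-1})\ge0.
\]
Initially $\burg(Z,I)\le\|G\|_F^2$. If $W_+^{-1}=W^{-1}-E$ and $A=W^{1/2}EW^{1/2}\prec I$, then $W_+\succ0$ and
\begin{equation}\label{eq:drop}
\burg(Z,W)-\burg(Z,W_+)=\tr(ZE)+\log\det(I-A).
\end{equation}

Consider a capping operation, and let $p=\x^TW\x>4$. Since $\x^TZ\x\le2$, the right side of \eqref{eq:drop} is at least $-\frac12+\log(1+p/4)>0$. The operation decreases $W$ in the semidefinite order and replaces $p$ by $p/(1+p/4)<4$. Hence $\x^TW_t\x\le4$ for all $\x$ in $X_t$.

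For the update, it follows that $\|A\|_F\le4\eta|U_t|_1\le8\eta\le\frac12$. We apply $\log(1-s)\ge-s-s^2$, valid for $|s|\le\frac12$, to the eigenvalues of $A$. The right side of \eqref{eq:drop} is then at least
\[
\eta\tr\big(U_tX_t^T(Z-W_t)X_t\big)-64\eta^2.
\]
Summing over all operations proves \eqref{eq:regret}.
\end{proof}

The bound holds for every sequence, so $G$ may be chosen after the sequence is known.

\subsection{A Kernel on Pairs of Leaves}\label{sec:kernel}

We now define the features. They depend on two positive integers $k$ and $\Delta$, and on a list of previously \emph{recorded} quartets.

Each leaf $a$ has a current \emph{copy} $\bar a$. Recording a quartet adds six edges to a multigraph, one between each two of the four current copies, all stamped with the current time. Once a copy has appeared in $\Delta$ recorded quartets, it is replaced by a fresh copy. Thus all degrees are at most $D=3\Delta$.

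A walk is \emph{increasing} if the time stamps of its edges strictly increase. For copies $u$ and $v$, define
\begin{equation}\label{eq:hist}
f(u,v)=\sum_{j=0}^kD^{-j}\cdot\#\{\text{increasing walks of length $j$ from $u$ to $v$}\}.
\end{equation}
These numbers only grow as quartets are recorded, and the degree bound gives $\sum_uf(u,v)\le k+1$. For leaves $a\ne b$ of a new quartet, the \emph{overlap} of their histograms is
\[
\omega_{ab}(u)=\min\{f(u,\bar a),f(u,\bar b)\},
\]
computed before that quartet is recorded.

Let $\mathcal V$ be the countable set of all possible copies, and let $\HH=\mathbb R^n\oplus\mathb{R}^n\oplus L^2(\mathcal V\times\mathcal V\times[0,\infty))$. A quartet has sixteen features, one for each leaf and one for each ordered pair of leaves:
\[
\psi_a=(\bm e_a,0,0),\qquad\phi_{ab}=\frac1{\sqrt{k+2}}\,(0,\bm e_a,\chi_{ab}).
\]
Here $\chi_{ab}$ is the indicator function of $\{(\bar a,u,\tau):u\in\mathcal V,\ 0\le\tau\le\omega_{ab}(u)\}$. All features have norm at most one, and every $\psi$ is orthogonal to every $\phi$. If primes refer to a possibly different round, then
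\begin{equation}\label{eq:kernel}
(k+2)\,\phi_{ab}^T\phi'_{a'b'}=\one[a=a']+\one[\bar a=\bar a']\sum_u\min\{\omega_{ab}(u),\omega'_{a'b'}(u)\}.
\end{equation}

The \emph{cross pairs} of a pairing $y=ab|cd$ are the four pairs $(x,z)$ with $x\in\{a,b\}$ and $z\in\{c,d\}$. Write $x^*$ and $z^*$ for the partners of $x$ and $z$ in $y$. The score of $y$ under $W$ is
\begin{equation}\label{eq:score}
\sigma_W(y)=\frac1{16}\sum_{(x,z)}(\phi_{xz}-\phi_{zx})^TW(\psi_{x^*}-\psi_{z^*}),
\end{equation}
where the sum is over the cross pairs. If $X_t$ lists the sixteen features, then $\sigma_W(y)=\tr(B_yX_t^TWX_t)$ for a symmetric matrix $B_y$ with $|B_y|_1\le1$. Note also that $\sigma_I(y)=0$.

\subsection{Kernelizing the Updates}

The space $\HH$ is infinite-dimensional, so we handle $W$ implicitly, as in~\cite{jkdd}. Let $X$ list all the features used so far, and let $K_0=X^TX$. The operations above keep $W$ in the form $W^{-1}=I+XCX^T$, with $C$ block diagonal.

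Since $\det(I+K_0C)=\det(I+XCX^T)>0$, the matrix $I+K_0C$ is invertible. Multiplying the identity $(I+K_0C)X^T=X^TW^{-1}$ on the right by $WX$ gives the learned kernel matrix
\begin{equation}\label{eq:K}
K=X^TWX=(I+K_0C)^{-1}K_0.
\end{equation}
All scores and capping tests can be read from $K$.

\subsection{Quartet Learning Algorithm}

\noindent\textbf{Algorithm 1} (parameters $k,\Delta,\eta$).
\begin{enumerate}
\item Begin an \emph{epoch} with no recorded quartets and with $X$ and $C$ empty.
\item Repeat until $n\Delta$ quartets have been recorded:
\begin{enumerate}
\item Receive a quartet. Append its features to $X$ and a zero block to $C$.
\item For each new index $i$ in turn, compute $K$ by \eqref{eq:K}, and add $\frac14$ to $C_{ii}$ if $K_{ii}>4$.
\item Predict a pairing $\hat y$ of highest score, and receive $\tilde y$.
\item If $\hat y=\tilde y$, delete the new features and the new block. Otherwise subtract $\eta(B_{\tilde y}-B_{\hat y})$ from the new block and record the quartet.
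\end{enumerate}
\item Return to step 1.
\end{enumerate}

A complete epoch records $m=n\Delta$ quartets, and at most $n+4m/\Delta=5n$ copies appear in them. For $0<\epsilon\le1$, let
\begin{equation}\label{eq:Gamma}
\Gamma(\epsilon)=\Big\lceil64L^3(k+2)\,(30kL/\epsilon)^{k+1}\,(10n)^{1/k}\Big\rceil.
\end{equation}
The analysis rests on the following theorem, which is proved in Section~\ref{sec:rep}.

\begin{theorem}\label{thm:rep}
Suppose that $\Delta\ge\Gamma(\epsilon)$. For every tree $T$ and every sequence of $m=n\Delta$ recorded quartets, there is a linear map $G$ from $\HH$ to a Euclidean space with the following properties, where $Z=I+G^TG$.
\begin{enumerate}
\item[(i)] $\|G\|_F^2\le6n$, and $\|G\x\|\le1$ for every feature $\x$ of these quartets.
\item[(ii)] Under $Z$, the true pairing of the $t$-th quartet has a score $\mu_t\in[0,1]$, and its other pairings have scores in $[-1,0]$.
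\item[(iii)] Every set $J$ of at least $\epsilon m$ indices satisfies $\sum_{t\in J}\mu_t\ge m/\Gamma(\epsilon)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose
\[
k=\big\lceil\sqrt{L/\log_2L}\,\big\rceil,\qquad\Gamma=\Gamma(1),\qquad\eta=\frac1{256\,\Gamma},\qquad\Delta=6144\,\Gamma^2.
\]
Then $\log\Gamma=O(k\log L+L/k)=O(\sqrt{\log n\log\log n})$.

Consider a complete epoch, and suppose that $\nu'$ of its $m$ mistakes are corrupted. Correct predictions leave the state unchanged, so Theorem~\ref{thm:regret} applies to the mistakes, with $U_t=B_{\tilde y}-B_{\hat y}$. Take $G$ from Theorem~\ref{thm:rep}.

Since $\hat y$ has the highest score under $W_t$, the $t$-th term of \eqref{eq:regret} is at least $\sigma_Z(\tilde y)-\sigma_Z(\hat y)$. By (ii), this is at least $\mu_t$ in an uncorrupted round and at least $\mu_t-3$ in any round. Using (i) and (iii), we obtain
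\[
\frac m\Gamma-3\nu'\le\frac{6n}\eta+64\eta m=\frac m{2\Gamma}.
\]
Hence $m\le6\Gamma\nu'$. Summing over the complete epochs and adding the last, incomplete one gives at most $6144\,\Gamma^2n+6\Gamma\nu$ mistakes.

It remains to check the running time. The counts in \eqref{eq:hist} can be maintained by dynamic programming on the length of the walk, and $K_0$ is then given by \eqref{eq:kernel}. The matrices $K_0$ and $C$ have order at most $16n\Delta=n^{1+o(1)}$, and their entries are rationals of polynomial length. Each round solves a constant number of the systems \eqref{eq:K}.
\end{proof}

\section{Representing a Tree by a Linear Transformation}\label{sec:rep}

In this section, we prove Theorem~\ref{thm:rep}. We need two lemmas, one about trees and one about walks.

Root $T$ by subdividing an edge. A \emph{cluster} is the set of leaves below a node. A cluster $S$ with at least two leaves has two child clusters, which we name $S^-$ and $S^+$ so that $|S^-|\le|S^+|$. Clusters of the form $S^-$ are \emph{light}. Each leaf lies in at most $L$ light clusters.

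Number the leaves $0,\dots,n-1$ so that $S^-$ always precedes $S^+$. This numbering is used only in the analysis, and it makes every cluster an interval. For a leaf $z$, let
\[
\Lambda(z)=\bigcup_{S:\ z\in S^-}\{S,S^+\},
\]
a family of at most $2L$ clusters. A cluster \emph{resolves} a quartet if it contains exactly two of its leaves. Those two leaves are then partners in the true pairing.

\begin{lemma}\label{lem:tree}
If no light cluster resolves a quartet, then its true pairing has a cross pair of leaves $c<a$ with the following property. For every leaf $z$ with $c\le z\le a$, some cluster in $\Lambda(z)$ resolves the quartet.
\end{lemma}

\begin{proof}
Let $S$ be the smallest cluster containing at least three of the four leaves. Each child of $S$ contains one or two of them, and $S^-$ does not contain two. So $S^-$ contains exactly one, say $c$, and $S^+$ contains exactly two, say $a<b$.

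Let $c\le z\le a$. If $z\in S^-$, then $S^+$ belongs to $\Lambda(z)$ and resolves the quartet. Otherwise $z\in S^+$, and we let $Q\subseteq S^+$ be the smallest cluster containing $z$ and $b$. Since $z<b$, we have $z\in Q^-$, and so $Q\in\Lambda(z)$. As $Q$ is an interval, it also contains $a$. Hence $Q$ resolves the quartet.
\end{proof}

The second lemma says that, in any sufficiently long stream of edges, the endpoints of an average edge have overlapping histograms before that edge arrives.

\begin{lemma}\label{lem:walk}
Let edges $v_1w_1,\dots,v_rw_r$ arrive in order and form a loopless multigraph with at most $N$ vertices and all degrees at most $D$. Let $h_t(u,v)$ be the quantity \eqref{eq:hist} for the first $t-1$ edges. Suppose that $0<\rho\le1$ and
\[
r\ge\rho kND,\qquad D\ge2R,\qquad\text{where }R=(2N)^{1/k}/\rho.
\]
Then
\[
\Omega:=\sum_{t=1}^r\sum_u\min\{h_t(u,v_t),h_t(u,w_t)\}\ge\frac{\rho^kND}{8R}.
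\]
\end{lemma}

\begin{proof}
We first count increasing walks. Take any $r'$ of the edges and place a walker on each vertex. As each of these edges arrives, swap the walkers at its ends. The walkers take $2r'$ steps in total, and each directed edge is used exactly once. Their routes therefore contain at least $2r'-kN$ distinct increasing walks of length $k$.

Now keep each edge independently with probability $p=kN/r$, noting that $p\le1/(\rho D)\le1$. If the whole graph has $P$ increasing walks of length $k$, taking expectations gives $p^kP\ge2pr-kN\ge N$. Hence
\begin{equation}\label{eq:count}
D^{-k}P\ge N\rho^k.
\end{equation}

Next, we introduce truncated histograms. Let $g_j(u,v)$ be the $j$-th term of \eqref{eq:hist} at the current time, so that $g_0(u,v)=\one[u=v]$. When an edge arrives, for each of its two orientations $v\to w$ and for each $u$ and $j<k$,
\[
g_{j+1}(u,w)\leftarrow g_{j+1}(u,w)+g_j(u,v)/D.
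\]
All right sides are evaluated before the arrival. Define $\bar g_j$ by the same initial values and the rule
\[
\bar g_{j+1}(u,w)\leftarrow\min\big\{R^{-(j+1)},\ \bar g_{j+1}(u,w)+\bar g_j(u,v)/D\big\}.
\]
We call the amount removed by the minimum the \emph{overflow}, and write $O_{j+1}$ for its total over all updates of $\bar g_{j+1}$.

At each update, $(g_{j+1}-\bar g_{j+1})(u,w)$ increases by $(g_j-\bar g_j)(u,v)/D$ plus the overflow. So all these differences are nonnegative and nondecreasing in time. Let $\delta_j$ be the final value of $\sum_{u,v}(g_j-\bar g_j)(u,v)$. Then $\delta_0=0$, and the degree bound gives $\delta_{j+1}\le\delta_j+O_{j+1}$. By \eqref{eq:count},
\begin{equation}\label{eq:overflow}
O_1+\dots+O_k\ge\delta_k\ge N\rho^k-N^2R^{-k}=N\rho^k/2.
\end{equation}

Finally, we bound the overflow in terms of $\Omega$. We always have $\bar g_j\le R^{-j}$. Just before an update with positive overflow, it follows that
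\[
\bar g_{j+1}(u,w)\ge R^{-(j+1)}-\frac{R^{-j}}D\ge\frac{R^{-j}}{2R}\ge\frac{\bar g_j(u,v)}{2R}.
\]
That overflow is therefore at most
\[
\frac{\bar g_j(u,v)}D\le\frac{2R}D\min\{g_j(u,v),g_{j+1}(u,w)\}.
\]
For the $t$-th edge, the sum of these minima over $j$ is at most $\min\{h_t(u,v),h_t(u,w)\}$. Summing over $u$, both orientations and all edges gives $O_1+\dots+O_k\le4R\Omega/D$. Together with \eqref{eq:overflow}, this proves the lemma.
\end{proof}

We can now construct the transformation.

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
\emph{Construction.} Let $\mathcal E$ be the Euclidean space with one coordinate for each dyadic interval of $\{0,\dots,2^L-1\}$. For a leaf $a$, let $\bm p_a\in\mathcal E$ indicate the $L+1$ dyadic intervals containing $a$. For an interval $S$, let $\bm q_S\in\mathcal E$ indicate a partition of $S$ into at most $2L$ dyadic intervals. Then
\begin{equation}\label{eq:interval}
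\bm q_S^T\bm p_a=\one_S(a),\qquad\|\bm p_a\|^2\le2L,\qquad\|\bm q_S\|^2\le2L.
\end{equation}

For $1\le i\le L$, an \emph{$i$-block} is a dyadic interval of length $2^i$. Its \emph{pivot} is the first element of its right half, or $n-1$ if that element is not a leaf. For a copy $u$, let $\mathcal C(u)$ be the union of the families $\Lambda(z)$ over the pivots $z$ of the $L$ blocks containing the leaf of $u$. Thus $|\mathcal C(u)|\le2L^2$. For a leaf $a$, set
\[
\bm s_0(a)=\sum_{S\text{ light}}\one_S(a)\,\bm q_S,\qquad\bm s_u(a)=\sum_{S\in\mathcal C(u)}\one_S(a)\,\bm q_S.
\]
These vectors have norm at most $Y=2L^2\sqrt{2L}$.

Let $F(u,v)$ be the value of $f(u,v)$ after all $m$ quartets are recorded, and let $a(v)$ be the leaf of a copy $v$. Define $G$ on the three summands of $\HH$ by
\begin{gather*}
G(\bm e_a,0,0)=\frac{\bm p_a}{\sqrt{2L}},\qquad G(0,\bm e_a,0)=\frac{\bm s_0(a)}{Y\sqrt{k+2}},\\
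G(0,0,\chi)=\frac1{Y\sqrt{k+2}}\sum_{u,v}\bm s_u(a(v))\int_0^{F(u,v)}\chi(v,u,\tau)\,d\tau,
\end{gather*}
where $u$ and $v$ range over the at most $5n$ copies that appear.

\emph{Property (i).} Since $\sum_uF(u,v)\le k+1$, we have
\[
\|G\|_F^2\le n+\frac{n+\sum_{u,v}F(u,v)}{k+2}\le6n.
\]
Clearly $\|G\psi_a\|\le1$. In every round $\omega_{ab}(u)\le F(u,\bar a)$, and so
\begin{equation}\label{eq:Gphi}
G\phi_{ab}=\frac1{Y(k+2)}\Big(\bm s_0(a)+\sum_u\omega_{ab}(u)\,\bm s_u(a)\Big).
\end{equation}
This vector also has norm at most one.

\emph{Property (ii).} Fix a round. For leaves $x\ne z$ of its quartet and a cluster $S$, define the nonnegative weight
\[
\lambda_{xz}(S)=\one[S\text{ is light}]+\sum_{u:\ S\in\mathcal C(u)}\omega_{xz}(u).
\]
Let $\Theta=64L^3(k+2)$. Since $\omega_{xz}=\omega_{zx}$ and $\sigma_I=0$, equations \eqref{eq:score}, \eqref{eq:interval} and \eqref{eq:Gphi} give
\begin{equation}\label{eq:votes}
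\sigma_Z(y)=\frac1\Theta\sum_{(x,z)}\sum_S\lambda_{xz}(S)\big(\one_S(x)-\one_S(z)\big)\big(\one_S(x^*)-\one_S(z^*)\big).
\end{equation}
The product of the last two factors is zero unless $S$ resolves the quartet. If it does, the product is $1$ when $y$ is true, and is $0$ or $-1$ otherwise. This gives the required signs. The bound $|\sigma_Z(y)|\le1$ follows from (i), $\sigma_I=0$ and $|B_y|_1\le1$.

\emph{Property (iii).} Assign class $0$ to each round whose quartet is resolved by a light cluster. In every other round, choose a cross pair $c<a$ as in Lemma~\ref{lem:tree}. The class of that round is the least $i$ for which $c$ and $a$ lie in the same $i$-block. There are $L+1\le2L$ classes, so one of them contains at least $\epsilon m/(2L)$ members of $J$.

If this is class $0$, then each such member has $\mu_t\ge1/\Theta$ by \eqref{eq:votes}. Their sum is at least $\epsilon m/(2L\Theta)\ge m/\Gamma(\epsilon)$.

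Suppose instead that it is class $i\ge1$. Form a graph with one edge $\bar c\bar a$ for each round of this class in $J$, and let $h_t$ denote its histograms just before round $t$. This graph is a subgraph of the recorded graph, so $h_t\le f$ at that time. Its edges stay inside $i$-blocks. Hence $h_t(u,\bar a)>0$ implies that the leaf of $u$ lies in the $i$-block of $c$ and $a$.

By the minimality of $i$, the pivot $z$ of that block satisfies $c<z\le a$. Lemma~\ref{lem:tree} then shows that $\mathcal C(u)$ contains a cluster resolving the quartet. By \eqref{eq:votes},
\[
\mu_t\ge\frac1\Theta\sum_u\min\{h_t(u,\bar c),h_t(u,\bar a)\}.
\]

We apply Lemma~\ref{lem:walk} to this graph, with $N=5n$ and $\rho=\epsilon/(30kL)$. Its hypotheses hold: $ND=15m$ gives $\rho kND=\epsilon m/(2L)$, and $D=3\Delta\ge3\Gamma(\epsilon)\ge2R$. We conclude that
\[
\sum_{t\in J}\mu_t\ge\frac{15\,m\,\rho^{k+1}}{8\,\Theta\,(10n)^{1/k}}\ge\frac m{\Gamma(\epsilon)}.\qedhere
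\]
\end{proof}

\section{Special Cases}

So far the quartets have been arbitrary. We now consider three more specific settings.

\subsection{Random Samples}

Suppose that quartets are drawn independently from an arbitrary unknown distribution. The \emph{error} of a predictor is the probability that it misses the true pairing of a fresh quartet.

\begin{corollary}
From $n^{1+o(1)}\epsilon^{-1}\log(2/\delta)$ correctly labeled samples, one can compute in polynomial time a predictor whose error is at most $\epsilon$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
We use the standard conversion of a mistake bound. Let $M=n^{1+o(1)}$ be the bound of Theorem~\ref{thm:main} for $\nu=0$. Algorithm 1 passes through at most $M+1$ states, each of which defines a predictor. Stop when a state survives $\lceil\epsilon^{-1}\log((M+1)/\delta)\rceil$ consecutive samples. A state of error greater than $\epsilon$ does so with probability at most $\delta/(M+1)$.
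\end{proof}

\subsection{Random Label Noise}

Suppose now that each sample independently keeps its true label with a known rational probability $\theta>0$, and otherwise receives a uniformly random pairing.

\begin{theorem}
For every $k\ge1$ and rational $\epsilon\in(0,1]$, there is a learner that uses
\[
n\big\lceil1536\,\Gamma(\epsilon)^2/(\theta\epsilon)^2\big\rceil
\]
noisy samples, runs in polynomial time, and has expected error at most $2\epsilon$ under every distribution. In particular, $n^{1+o(1)}$ samples suffice when $1/\epsilon$ and $1/\theta$ are at most polylogarithmic in $n$.
\end{theorem}

\begin{proof}
Let $\Gamma=\Gamma(\epsilon)$ and $\eta=\theta\epsilon/(128\Gamma)$, and write the sample size as $m=n\Delta$. Run one epoch of Algorithm 1, but record every quartet and update in every round with
\[
U_t=B_{\tilde y}-(1-\theta)\bar B-\theta B_{\hat y},
\]
where $\bar B$ is the average of the three score matrices. Then $|U_t|_1\le2$.

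Condition on the sequence of quartets. This fixes the features and the map $G$ of Theorem~\ref{thm:rep}. Given the earlier labels, the expectation of $U_t$ is $\theta(B_y-B_{\hat y})$, where $y$ is the true pairing. Let $J$ be the set of rounds with $\hat y\ne y$. Taking expectations in \eqref{eq:regret} gives
\[
\theta\,\mathbb E\sum_{t\in J}\mu_t\le\frac{6n}\eta+64\eta m\le\frac{\theta\epsilon m}\Gamma.
\]
By property (iii) and Markov's inequality, $|J|\ge\epsilon m$ has probability at most $\epsilon$. Thus $\mathbb E|J|\le2\epsilon m$, and the predictor of a uniformly random round has expected error at most $2\epsilon$. For the last claim, choose $k$ as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Rooted Triplets}

In a rooted binary tree, three leaves have the label $ab|c$ if some cluster contains $a$ and $b$ but not $c$. Equivalently, all quartets share one known leaf, which marks the root. In this case the walk features are unnecessary.

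\begin{theorem}
Rooted triplets can be predicted in polynomial time with $O(n\log^2n+\nu\log n)$ mistakes on every sequence with at most $\nu$ corrupted rounds.
\end{theorem}

\begin{proof}
Take $3n$ orthonormal features $\alpha_a,\beta_a,\gamma_a$, and use the scores
\[
\sigma_W(ab|c)=\tfrac15\big(3\alpha_a^TW\alpha_b+\beta_c^TW\gamma_a+\beta_c^TW\gamma_b\big).
\]
Cap, predict and update on mistakes as in Algorithm 1, without epochs. The $3n\times3n$ matrix $W^{-1}$ can be stored explicitly.

Number the leaves as in Section~\ref{sec:rep}. Let $\sqrt{2L}\,G$ send $\alpha_a$ to the indicator vector of the light clusters containing $a$, send $\beta_a$ to $\bm p_a$, and send $\gamma_a$ to $\bm q_{\{0,\dots,a-1\}}$. The image of each feature under $G$ has norm at most one, so $\|G\|_F^2\le3n$. If $\ell(a,b)$ counts the light clusters containing both $a$ and $b$, then
\[
10L\,\sigma_Z(ab|c)=3\ell(a,b)+\one[c<a]+\one[c<b].
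\]

Let $ab|c$ be the true label, and let $S$ be the smallest cluster containing all three leaves. Then $\ell(a,b)\ge\ell(a,c)=\ell(b,c)$. If $a,b\in S^-$, the inequality is strict. If $a,b\in S^+$, then $c$ precedes both $a$ and $b$. In either case, the true label outscores the others by at least $1/(10L)$.

With $\eta=1/(1280L)$, Theorem~\ref{thm:regret} shows that the number $m$ of mistakes satisfies
\[
\frac m{10L}-3\nu\le3840\,nL+\frac m{20L}.
\]
Hence $m\le76800\,nL^2+60L\nu$.
\end{proof}

\section{Conclusions}

We have shown that the quartets of any tree can be predicted in polynomial time with $n^{1+o(1)}$ mistakes, and hence learned from $n^{1+o(1)}$ samples under any distribution. The algorithm learns a linear transformation of a feature space that grows with its own mistakes, and LogDet kernelization makes this transformation computable. The result is asymptotic: the constants in our analysis are far too large to improve on $\binom n2$ at practical sizes.

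Several questions remain. We do not know whether the factor $2^{O(\sqrt{\log n\log\log n})}$ can be made polylogarithmic. For rooted triplets, a factor of $\log n$ separates our bound from the optimum. It would also be useful to have a sparse version of the walk kernel that reduces the running time.

\end{document}
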